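# Short Proofs for Distributed Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirjalali and Zarrabi-Zadeh showed that an $\alpha$-approximation for $k$-center and a $\beta$-approximation for weighted balanced $k$-center combine into a distributed algorithm for the latter problem with factor $2\alpha+\beta(4\alpha+1)$. Known subroutines turn this into $9\beta+4$, and then into $49$. We prove their theorem, for all $\alpha$ and $\beta$, in a few lines that use no lemma and need no feasibility check. We also remove the dependence on a balanced subroutine. One short counting argument gives factor $13$ with the same communication, and factor $5+\varepsilon$ when the doubling dimension is bounded.

## 1 Introduction

Large data sets often have to be clustered while they are spread over many machines, and applications often limit the size of a cluster. The *weighted balanced $k$-center* problem models such limits. Each point of a metric space has a demand, which may be split among $k$ centers of capacity $L$. The goal is to minimize the longest distance over which any demand is served.

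**Related Work.** Without capacities, the furthest-point algorithm of Gonzalez [4] and the threshold method of Hochbaum and Shmoys [5] both achieve factor $2$. Khuller and Sussmann [6] obtained factor $5$ for uniform capacities when a point may host several centers. For distributed data, Bateni *et al.* [2] introduced *mapping coresets*, in which every point is replaced by a nearby representative, and obtained a randomized constant-factor algorithm.

Mirjalali and Zarrabi-Zadeh [8] gave a deterministic algorithm with $O(mk)$ communication on $m$ machines. Their main theorem bounds its factor by $2\alpha+\beta(4\alpha+1)$. Using [4] and [6], they derived the factors $9\beta+4$ and $49$, and $5+\varepsilon$ in doubling metrics. Our comparisons are with [8]; we have not been able to consult its authors' later journal article on balanced clustering.

**Our Results.** We simplify both the main theorem of [8] and the derivation of a constant factor from it.

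First, we prove the theorem for the same algorithm and arbitrary subroutines (Theorem 1). The proof in [8] passes through two lemmas and three auxiliary optimal solutions. It also builds a weighted assignment for the coreset and verifies its demand and capacity constraints. We keep its triangle inequalities and drop the rest. In the spirit of [2], we regard the coreset as the original units of demand in new positions. Feasibility does not depend on positions, so a single optimal partition serves throughout.

Second, the constant factors in [8] rest on the whole analysis of [6]. We replace that dependence by one short lemma, whose only outside ingredient is integral maximum flow. It gives factor $13$ (Theorem 2), which is at most $9\beta+4$ for every $\beta\ge1$. The procedure behind the lemma adapts that of Khuller and Sussmann: the tree of separated points, the flow, and the passing of leftover demand up the tree are their ideas. A similar flow appears in [1]. We pad with dummy demand, which makes their distinction between light and heavy tree nodes unnecessary. We also compare directly with the optimum of the original input, as Malkomes *et al.* [7] and Ceccarello *et al.* [3] do for $k$-center with outliers.

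Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 removes the balanced subroutine, and Section 5 treats doubling metrics.

## 2 Preliminaries

An instance consists of a finite set $S$ in a metric space $(U,d)$, a positive integer demand $w(x)$ for each $x\in S$, and positive integers $k$ and $L$ with $\sum_x w(x)\le kL$. We picture $w(x)$ *units* sitting at $x$, and call $x$ their *home*.

**Definition 1.** *A* clustering *is a partition of the units into $k$ possibly empty groups of at most $L$ units each, together with a center in $S$ for each group. Centers may coincide. The* cost *is the largest distance from a unit to the center of its group.*

In [8], a clustering is described by nonnegative integers $A(x,c_j)$, the demand of $x$ served by the $j$-th center. The two descriptions are equivalent: $A(x,c_j)$ is the number of units at $x$ in group $j$. Our algorithms store only such counts, so demands may be written in binary.

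Throughout, we fix an optimal clustering with groups $P_1,\dots,P_k$, centers $q_1,\dots,q_k$ and cost $r^*$. Every point is the home of some unit, so the $k$ *optimal balls*, of radius $r^*$ around the points $q_j$, cover $S$.

## 3 Distributed Weighted Balanced k-Center

Let $S$ be split arbitrarily into parts $S_1,\dots,S_m$, one per machine. Let $\mathcal A$ be an $\alpha$-approximation for uncapacitated $k$-center, and $\mathcal B$ a $\beta$-approximation for weighted balanced $k$-center. In terms of units, the algorithm of [8] reads as follows.

**Algorithm 1** (Mirjalali and Zarrabi-Zadeh)

1. Machine $i$ runs $\mathcal A$ on $S_i$. Let $f(x)\in S_i$ be the center that covers $x\in S_i$.
2. Move the units at each $x$ to $f(x)$. The resulting instance, on the point set $T=f(S)$, is the *coreset*. Send its points and demands to the central machine.
3. The central machine runs $\mathcal B$ on the coreset. It reports the centers, and tells the owner of each $t\in T$ how many units at $t$ belong to each group.
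4. The machines divide their units into groups in any way that matches these counts, and move the units back home.

Write $\delta=\max_{x\in S}d(x,f(x))$ for the length of the longest move.

**Theorem 1** ([8, Theorem 1]). *The cost of the clustering returned by Algorithm 1 is at most*
$$\delta+\beta(r^*+2\delta)\ \le\ \bigl(2\alpha+\beta(4\alpha+1)\bigr)\,r^*.$$

*Proof.* The coreset has the same units as the input. Hence the groups $P_j$, with centers $f(q_j)\in T$, form a clustering of the coreset. A unit of $P_j$ with home $x$ now sits at $f(x)$, and
$$d(f(x),f(q_j))\ \le\ \delta+d(x,q_j)+\delta\ \le\ r^*+2\delta. \tag{1}$$
So $\mathcal B$ returns a clustering of cost at most $\beta(r^*+2\delta)$, and moving the units home adds at most $\delta$.

To bound $\delta$, pick one point of $S_i$ from each optimal ball that meets $S_i$. These at most $k$ points cover $S_i$ within distance $2r^*$, so the guarantee of $\mathcal A$ gives $\delta\le2\alpha r^*$. □

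This completes the proof of the main theorem. Setting $\alpha=2$ gives $9\beta+4$.

The algorithm communicates once in each direction. Sending the coreset and broadcasting the centers take $O(mk)$ points and numbers. So do the counts in Step 3. Indeed, the nonzero counts form a bipartite graph between $T$ and the groups. Shifting demand around its cycles reduces it to a forest, with fewer than $|T|+k$ edges, without raising the cost.

## 4 Clustering the Coreset Directly

We now replace both subroutines by explicit procedures. In Step 1 we use the furthest-point algorithm [4]. It starts from any point of $S_i$ and repeatedly adds a point furthest from those already chosen, until $p$ points are chosen or $S_i$ is exhausted. We let $f(x)$ be a chosen point nearest to $x$. The next lemma is Gonzalez's argument applied to a subset, as in [3, Lemma 1] and [7].

**Lemma 1.** *If $p$ balls of radius $\rho$ cover $S$, then choosing $p$ points per machine in this way gives $\delta\le2\rho$.*

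*Proof.* Suppose that $\delta>0$ is attained at $x\in S_i$. By the greedy rule, each point chosen on machine $i$ is at distance at least $\delta$ from the earlier ones. Together with $x$, this gives $p+1$ points at pairwise distance at least $\delta$. Two of them lie in the same ball. □

In Step 3 we use the following procedure. The central machine learns $\delta$ by receiving one extra number from each machine.

**Algorithm 2** (Input: the coreset, the value $\delta$, and a guess $r\ge0$)

Join two points of $T$ by an edge if their distance is at most $r+2\delta$. Treat each connected component $K$ as follows.

1. Make any point of $K$ a *leader*, and the root of a tree. Call a point of $K$ *covered* if it is within $2r$ of a leader. While an edge joins a covered point $s$ to an uncovered point $t$, make $t$ a leader, whose parent is a leader within $2r$ of $s$.
2. Give each leader a *bin* with $L$ places. Put as many units of $K$ as possible into the bins, where a unit at $t$ may enter the bin of $v$ only if $d(t,v)\le2r+\delta$. Fill the empty places with dummy units.
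3. Hand each remaining unit to a leader within $2r$ of it, to be held outside the bin.
4. Visit the non-root leaders, children before parents. A leader holding $h$ units in total passes $h\bmod L$ units *from its bin* to its parent, who holds them outside its own bin.
5. Each leader $v$, now holding $h$ units, splits them into $\lceil h/L\rceil$ groups of size at most $L$ with center $v$. Discard the dummies.

Since $K$ is connected, Step 1 ends with all of $K$ covered, so Step 3 is possible. The leaders are pairwise more than $2r$ apart, and each non-root leader is within $3r+2\delta$ of its parent. Step 2 is an integral maximum flow from the points of $K$ to the bins. Step 4 is possible because a bin still contains $L$ units when its leader is visited.

**Lemma 2.** *Algorithm 2 gives every unit a center within $5r+4\delta$ of its home. If $r=r^*$, it forms at most $k$ groups.*

*Proof.* A unit travels at most $\delta$ to reach the coreset and at most $2r+\delta$ to reach a leader. It is then passed to a parent at most once, over a distance of at most $3r+2\delta$. The sum is $5r+4\delta$.

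Now let $r=r^*$. Fix a component $K$ with $\ell$ leaders, and let $k_K$ be the number of indices $j$ with $f(q_j)\in K$. By (1), the units in $K$ are exactly those of the corresponding $k_K$ optimal groups.

For each leader $v$, let $P(v)$ be an optimal group containing a unit with home $v$. It is one of these $k_K$ groups, since $d(v,f(v))\le\delta$ puts $f(v)$ in $K$. Homes within one optimal group are at most $2r$ apart. Hence the groups $P(v)$ are distinct, and every unit of $P(v)$ sits within $2r+\delta$ of $v$ in the coreset.

Putting each $P(v)$ into the bin of $v$ is therefore allowed, and leaves out at most $(k_K-\ell)L$ units. Step 2 leaves out no more than this. Including dummies, the leaders thus hold
$$N\ \le\ \ell L+(k_K-\ell)L\ =\ k_KL$$
units. After Step 4, every non-root leader holds a multiple of $L$, so Step 5 forms $\lceil N/L\rceil\le k_K$ groups. Finally, $\sum_K k_K=k$. □

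**Theorem 2.** *From the coreset and $\delta$, a clustering of $S$ of cost at most $5r^*+4\delta$ can be found in deterministic polynomial time. In particular, weighted balanced $k$-center has a deterministic distributed $13$-approximation with two rounds of communication, of total size $O(mk)$.*

*Proof.* Break all ties in a fixed way. Then Algorithm 2 depends on $r$ only through tests $r\ge\theta$, where $\theta$ is one of
$$d(s,t)-2\delta,\qquad d(s,t)/2,\qquad (d(s,t)-\delta)/2\qquad\quad(s,t\in T).$$
Run it with $r$ equal to each nonnegative value in this list, which includes $0$. The largest such value not exceeding $r^*$ gives the same run as $r^*$, so by Lemma 2 it forms at most $k$ groups. Keep the smallest guess that forms at most $k$ groups. This guess is at most $r^*$, so the cost after Step 4 of Algorithm 1 is at most $5r^*+4\delta$.

For the second claim, Lemma 1 with $p=k$ and the optimal balls gives $\delta\le2r^*$. The communication is as in Section 3. □

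Taking $T=S$ and $f$ the identity, so that $\delta=0$, gives a centralized $5$-approximation for arbitrary demands. Thus the factor $49$ of [8] also follows from Theorem 1 without appeal to [6].

## 5 Metric Spaces with Bounded Doubling Dimension

A metric space has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half its radius. As in [3, 8], a larger coreset then makes $\delta$ negligible.

**Theorem 3** ([8, Theorem 5]). *For fixed $\lambda$ and any $0<\varepsilon\le1$, weighted balanced $k$-center has a deterministic distributed $(5+\varepsilon)$-approximation with $mk\cdot\mathrm{poly}(1/\varepsilon)$ communication.*

*Proof.* Let $t=\lceil\log_2(8/\varepsilon)\rceil$. Halving the optimal balls $t$ times covers $S$ by $p=k\lambda^t$ balls of radius at most $\varepsilon r^*/8$. With $p$ points per machine, Lemma 1 gives $\delta\le\varepsilon r^*/4$, and Theorem 2 gives cost at most $(5+\varepsilon)r^*$. The communication is $O(mp)$, where $p\le k(16/\varepsilon)^{\log_2\lambda}$. □

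## 6 Conclusion

Once the coreset is viewed as the original demand in new positions, the main theorem of [8] follows by reusing one optimal partition. The same partition bounds the number of centers in a direct algorithm of cost $5r^*+4\delta$, which yields the factors $13$ and $5+\varepsilon$. We do not know whether the centralized factor $5$ can be approached in general metrics with $O(mk)$ communication.
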